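# A Third Erasure Threshold for Regular Spatially Coupled LDPC Codes: Semi-Global Decoding with Unboundedly Many Helpers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study belief-propagation decoding of one target sub-block in the randomly coupled $(l,r,w)$-regular LDPC ensemble, with $3\le l<r$ and $w\ge2$, over the memoryless binary erasure channel. The number of helper sub-blocks may grow with the sub-block size $N$. Density evolution predicts the uncoupled threshold when no termination is accessed, and the saturated threshold when one is. We prove that both predictions fail for the infinite chain, and whenever the number of helpers is a sufficiently large exponential in $N$. There is then a single sharp threshold, independent of termination and strictly between the two classical ones. It is the crossing point of two large-deviation exponents, for the spontaneous start and for the stall of a decoding wave, and both are given by variational formulas. Between the uncoupled threshold and the new one, the first exponent is the exact growth rate of the number of helpers needed without termination.

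## I. Introduction

Spatially coupled low-density parity-check (SC-LDPC) codes were introduced as convolutional codes, that is, as infinite chains [1]. Their best-known property concerns terminated chains. A termination starts a decoding wave, which raises the belief-propagation (BP) threshold from the uncoupled value $\epsilon_{BP}$ to a value $\epsilon_G$ [2]. As the coupling width grows, $\epsilon_G$ approaches the maximum-a-posteriori threshold [3]. Without termination, density evolution (DE) gives $\epsilon_{BP}$ again [4].

Ram and Cassuto [5] studied *semi-global* decoding, in which a target sub-block (SB) is recovered from a window of helper SBs. For memoryless channels they defined thresholds in the limit of many helpers, and these depend on whether the window reaches a termination. For channels that vary across SBs they identified two further effects. A favorable stretch of SBs is a *pseudo-termination*, which starts a wave. An unfavorable one is an *anti-termination*, which stops it.

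All of these thresholds let the SB size $N$ tend to infinity first. For finite $N$, even a memoryless channel produces pseudo-terminations and anti-terminations, through fluctuations of the noise and of the graph. Each is exponentially rare in $N$, but a long chain contains both. In this paper we determine the outcome of their competition for the $(l,r,w)$-regular ensemble on the binary erasure channel (BEC).

We show that the two events have well-defined exponents $E_p(\epsilon)$ and $E_a(\epsilon)$. For all $3\le l<r$ and $w\ge2$, they cross at exactly one point $\epsilon_\infty$, and
$$\epsilon_{BP}<\epsilon_\infty<\epsilon_G .$$
On the infinite chain, the bit-erasure rate of BP tends to zero with $N$ when $\epsilon<\epsilon_\infty$. When $\epsilon_\infty<\epsilon<\epsilon_G$, it tends to the erasure rate of the uncoupled code. Thus an unterminated chain has a coupling gain, and a sufficiently long terminated chain loses part of its gain. More generally, we find the limiting erasure rate for windows of length $e^{\lambda N}$, for all $\lambda$ and all $\epsilon\in(\epsilon_{BP},\epsilon_G)$ off the phase boundaries.

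The two effects have been studied separately. Stalls are modeled by finite-length scaling laws [6], [7] and observed in window decoders [8]. Waves started by a designed seed are analyzed in [9]–[11]. To our knowledge, no earlier work identifies the threshold that results when both occur at random.

Our proofs borrow several tools: the random clocks of Janson and Luczak [12], the encoding of a cascade by activation times as in [13], a subsolution of Fife–McLeod type [14], and an entropy inequality for permutations [15], [16].

Section II gives the background. Section III classifies the DE fixed points that a decoder can reach. Section IV analyzes windows of fixed length and defines the two exponents. Section V passes to exponentially long windows and proves the main results, Theorems 1 and 2.

## II. Background

### A. Notations

Intervals are intervals of integers. A *profile* is a vector $x\in[0,1]^{\mathbb Z}$, and profiles are compared pointwise. Entropy $H$ and divergence $D$ are in nats. We write w.h.p. for "with probability tending to one as $N\to\infty$". Probability bounds are asserted for large $N$.

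### B. The Coupled Ensemble

Fix $3\le l<r$ and $w\ge2$, and let $N$ be a multiple of $wr$. SB $z\in\mathbb Z$, also called position $z$, has $N$ variable nodes (VNs) of degree $l$. Check position $c\in\mathbb Z$ has $Nl/r$ check nodes (CNs) of degree $r$. For $0\le j<w$, a *bundle* of $Nl/w$ edges joins position $z$ to check position $z+j$.

At each position and each check position, the $Nl$ incident edges are attached to the node sockets by an independent uniform bijection. This is a configuration-model version of the ensemble of [3], with the same DE. Its law is invariant under shifts and reflection. Each VN is erased independently with probability $\epsilon$.

### C. Semi-Global Decoding

A *segment* is a finite interval $I$ of positions, each end of which is *open* or *terminated*. VNs beyond a terminated end are known. VNs beyond an open end are never known.

An edge is *live* if its VN is unknown, and *light* if it is the only live edge of its CN. The decoder resolves VNs of $I$ that have a light edge until none is left. This is BP with unlimited iterations, and its result does not depend on the order of the steps. Let $p_z$ be the fraction of SB $z$ that remains unknown.

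The resolved set can only grow if we reveal VNs, move an open end outward, terminate an open end, or move a terminated end inward. In particular, BP on the infinite chain lies between the open and terminated versions of any segment.

### D. Density Evolution

Let $g(x)=1-(1-x)^{r-1}$ and $f(x)=\epsilon g(x)^{l-1}$. The coupled DE map is
$$T(x)_z=\epsilon\,\Phi_z(x)^{l-1},\qquad \Phi_z(x)=\frac1w\sum_{j=0}^{w-1}g\Big(\frac1w\sum_{k=0}^{w-1}x_{z+j-k}\Big).$$
We also use the symmetric average $(Wx)_z=w^{-2}\sum_{j,k}x_{z+j-k}$.

The threshold $\epsilon_{BP}$ is the supremum of the $\epsilon$ for which $f(x)<x$ on $(0,1]$. The function $\ln(f(x)/x)$ is strictly concave in $\ln x$. Hence, for $\epsilon_{BP}<\epsilon<1$, the fixed points of $f$ are $0<x_u<x_s$. We have $f(x)>x$ exactly on $(x_u,x_s)$, and $f'(x_u)>1>f'(x_s)$. Put
$$\psi(x)=x(x/\epsilon)^{1/(l-1)},\qquad p_s=\psi(x_s),\qquad \beta=\tfrac12\inf_{\epsilon>\epsilon_{BP}}p_s>0 .$$
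The number $p_s$ is the residual erasure rate of the uncoupled code.

After a fixed number $t$ of BP rounds on the infinite chain, the unknown fraction of an SB is within any fixed distance of its DE value, except with exponentially small probability [17]. For $\epsilon>\epsilon_{BP}$, these DE values decrease to $p_s$.

*Half-line DE* holds $x_z=0$ for $z\le0$ and iterates $T$ on $z\ge1$, starting from ones. Let $\epsilon_G$ be the supremum of the $\epsilon$ for which it converges pointwise to zero. This is the usual threshold of long terminated chains. Indeed, a nonzero half-line limit $u$ gives the subsolution $\min(u_z,u_{L+1-z})$ at any larger $\epsilon$, for large $L$. In particular $\epsilon_G\le l/r<1$.

### E. Probabilistic Tools

*Change of measure.* Suppose an event holds w.h.p. when the erasure probability of $n$ fixed SBs is changed to $\epsilon'$. Then its original probability is at least $e^{-N(nD(\epsilon'\|\epsilon)+o(1))}$.

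*Revealing.* Let $\mathcal B$ be a family of sets of at most $n$ VNs. Let $\mathcal A^+$ be the event that $\mathcal A$ holds after some member of $\mathcal B$ is revealed. Conditioning on that member being received gives
$$\Pr(\mathcal A^+)\le|\mathcal B|(1-\epsilon)^{-n}\Pr(\mathcal A).\tag{1}$$

*Entropy inequality* ([16, Thm. 4], equivalent to [15, Prop. 21]). Let $\nu$ be the law of a uniform permutation. Let $B$ be a random set of coordinates that avoids any two given coordinates with probability at least $\alpha$. Then every law $\mu$ satisfies
$$\mathbb E_B\,D(\mu_B\|\nu_B)\le(1-\alpha)D(\mu\|\nu),\tag{2}$$
where the subscript denotes the marginal on $B$.

## III. Fixed-Point Analysis

This section is deterministic. Its main conclusion is that between the two classical thresholds, a decoder can come to rest in only two states. We first show that the decoding wave tolerates small errors.

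**Lemma 1.** *Let $\epsilon<\epsilon_G$. For every small $\theta>0$ there is $b$ such that, if $x\le\theta$ on $(-w,0]$ and $x\le Tx+\theta/4$ on $[1,b]$, then $x_1\le\theta$.*

*Proof.* Let $T'$ be the DE map at some $\epsilon'\in(\epsilon,\epsilon_G)$. We claim that for small $\theta$, every profile $u$ satisfies
$$T(\min(u+\theta,1))\le T'u+\theta/2 .$$
Since $l\ge3$, there is $\theta_1>0$ such that $T(\cdot)_z$ is $\frac12$-Lipschitz in the supremum norm when its arguments are at most $2\theta_1$. This proves the claim at $z$ if $u\le\theta_1$ on $(z-w,z+w)$. Otherwise $T'(u)_z-T(u)_z$ is at least a positive constant, which absorbs the $O(\theta)$ change.

Let $u^{(n)}$ be the half-line iterates of $T'$. By induction, $x_z\le u^{(n)}_z+3\theta/4$ for $1\le z\le b-nw$. Choose $n$ with $u^{(n)}_1\le\theta/4$, and set $b=nw+1$. ∎

**Definition 1.** A profile $u$ is *maximal* if $u\le Tu$ and, for every finite set $J$ and every profile $v$,
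$$v\le u\text{ off }J\quad\text{and}\quad 0<v<Tv\text{ on }J\qquad\Longrightarrow\qquad v\le u.\tag{3}$$

Taking $J=\{z\}$ shows that a maximal profile satisfies $u=Tu$. Maximality is preserved by shifts, reflection and pointwise limits, even if $\epsilon$ converges along with the profiles. To see the last claim, suppose $v$ violates (3) for the limit. For small $\delta$, the profile $(v-\delta)^+$, set to zero at distance $w$ or more from $J$, then violates (3) for all late terms.

**Lemma 2.** *Let $\epsilon>\epsilon_{BP}$ and let $u$ be maximal. Then $\limsup_{z\to\infty}u_z\in\{0,x_s\}$. If also $\epsilon<\epsilon_G$, then $u\equiv0$ or $u\equiv x_s$.*

*Proof.* Suppose $M=\limsup_{z\to\infty}u_z>0$. Choose $z_n\to\infty$ such that the shifts of $u$ by $z_n$ converge to a profile $\omega$ with $\omega_0=M$. Then $\omega$ is maximal and $\omega\le M$, so $f(M)\ge M$.

Assume $f(M)>M$. Let $\hat\omega$ equal $\omega$ on $z\le0$ and $M$ on $z>0$, and let $a_c$ be its average over $(c-w,c]$. The sequence $a_c$ is nondecreasing for $c\ge0$, and $a_w=M$. So $T(\hat\omega)_z$ is nondecreasing for $z\ge0$, and $T(\hat\omega)_0\ge M$.

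If $a_0<M$, then $T(\hat\omega)_1>T(\hat\omega)_0$. If $a_0=M$, then $T(\hat\omega)_1=f(M)$. In both cases $T\hat\omega>M$ on $z\ge1$. The mirrored statement holds as well.

Now take $n$ large and $z_m>z_n+2w$. Let $v=M$ on $J=(z_n,z_m)$ and $v=u$ elsewhere. By continuity $Tv>v$ on $J$, so (3) gives $u\ge M$ on $J$. Then $u=Tu\ge f(M)$ at the middle of $J$. Such points lie arbitrarily far to the right, which contradicts the definition of $M$.

Thus $f(M)=M$. Equality in $\omega_0=T(\omega)_0\le f(M)$ forces $\omega=M$ on $(-w,w)$, and by repetition $\omega\equiv M$.

We next exclude $M=x_u$. Let $\phi_z=(n^2-z^2)^+$ and $J=(-n,n)$. On $J$ we have $W\phi\ge\phi-w^2$ and $\phi\ge n$. The linearization of $T$ at the constant $x_u$ is $f'(x_u)W$. So for large $n$ and small $\delta$, the profile $x_u+\delta\phi$ violates (3) for $\omega$. Hence $M=x_s$.

Finally, let $\epsilon<\epsilon_G$. If $u$ tends to zero in either direction, Lemma 1 or its mirror image gives $u\equiv0$. Otherwise $u$ has arbitrarily long stretches arbitrarily close to $x_s$ in both directions. Apply (3) between two such stretches, with $v$ equal to a constant in $(x_u,x_s)$ within distance $w$ of $J$ and zero elsewhere. This gives $u\ge x_s$. The reverse inequality follows from $\sup u\le f(\sup u)$. ∎

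**Lemma 3.** *We have $\epsilon_G>\epsilon_{BP}$. At $\epsilon=\epsilon_G$ there is a nondecreasing profile $u\le Tu$ with limits $0$ at $-\infty$ and $x_s$ at $+\infty$.*

*Proof.* Choose $\theta_1>0$ such that $f(x)<x$ on $(0,\theta_1]$ for all $\epsilon\le1$. Let $\epsilon_n\downarrow\epsilon_G$. The half-line limits $u^n$ are nonzero and nondecreasing, and tend at $+\infty$ to fixed points larger than $\theta_1$. Shift them so that $u^n_{-1}\le\theta_1<u^n_0$, and take a subsequential limit $u$. Then $u\le Tu$ and $u_0\ge\theta_1$. The left limit $a$ of $u$ satisfies $a\le\theta_1$ and $a\le f(a)$, so it is $0$.

If $\epsilon_G\le\epsilon_{BP}$, concavity of $g$ gives $u\le Tu\le f(Wu)\le Wu$. A bounded subharmonic function of an irreducible recurrent random walk is constant, which is a contradiction.

Each $u^n$ satisfies (3) for $J$ inside its half-line, because $\max(u^n,v)$ is a subsolution and so lies below every DE iterate. The constant profile $u(+\infty)$ is a limit of shifts of the $u^n$ whose boundaries recede to $-\infty$. It is therefore maximal, and it equals $x_s$ by Lemma 2. ∎

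## IV. Single-Window Analysis

### A. Tracking the Decoder

We generate the graph while decoding a segment $I$, following the idea of [12]. Expose all check bijections, and give every edge an independent uniform *clock* in $[0,1]$.

Each position has a *level* $X_z$, equal to $0$ beyond a terminated end and $1$ beyond an open end. For $z\in I$, draw the number $k_z$ of erasures. Declare live the $lk_z$ edges of $z$ with the smallest clocks, and let $X_z$ be the next clock, or $1$ if there is none.

In one step, select a light edge at some $z\in I$ without looking at the clocks, and remove it. Then, $l-1$ times, remove the live edge of $z$ with the largest clock and set $X_z$ to that clock. These $l$ edges form the resolved VN. Given the past, the live clocks at $z$ are independent and uniform on $[0,X_z)$. So the partners of the light edge have the correct uniform law. At the end, complete the graph uniformly.

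For a profile $x$, call an edge of position $z$ *low* if its clock is below $x_z$. Let $NlQ_z(x)$ be the number of low edges of $z$ whose CN has another low edge.

For $x=X$, a low edge is live unless it was removed as a light edge. Such a removal leaves its CN with no live edge, so it happens at most once per CN, and only when the CN has no other low edge. Hence, writing $p_z$ for the current unknown fraction,
$$p_z\ge Q_z(X)\text{ between steps, with equality at the end.}\tag{4}$$

Given $\kappa>0$, call $z\in I$ *good* if the following hold, and *bad* otherwise.

- **(G1)** Initially $|X_z-\epsilon|\le\kappa$, and between steps $|p_z-\psi(X_z)|\le\kappa$.
- **(G2)** For every profile $x$, we have $|Q_z(x)-x_z\Phi_z(x)|\le\kappa$. Also, at least $(x_z^3/w^2-\kappa)Nl$ low edges of $z$ lie in CNs with three or more low edges.

Call a live edge *rich* if its CN has at least three live edges.

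**Proposition 1.** *For every $\gamma>0$ there are $\kappa,c>0$ such that the following hold for large $N$, uniformly over segments. Here $X$ and $p$ are final values.*

1. *Any $k$ given positions are all bad with probability at most $e^{-ckN}$.*
2. *A good position $z$ satisfies $|p_z-\psi(X_z)|\le\gamma$ and $X_z\le T(X)_z+\gamma$, and has at least $(X_z^3/w^2-\gamma)Nl$ rich edges.*
3. *If $J$ consists of good positions, $v\le X$ off $J$, and $\gamma\le v\le Tv-\gamma$ on $J$, then $v\le X$.*

*Proof.* (1) Lowering $X_z$ when $m$ edges are live multiplies it by $e^{-\xi_{z,m}/m}$, where the $\xi_{z,m}$ are independent standard exponentials. With $n$ VNs left, $m$ runs through $nl-1,\dots,nl-l+1$.

By Chernoff bounds, the initial values of $X_z$ and $p_z$ are close to $\epsilon$. Also, $X_z$ stays close to $\epsilon(p_z/\epsilon)^{(l-1)/l}$ while $p_z$ exceeds a small constant. Monotonicity covers the remaining steps. So the failures of (G1) are contained in exponentially unlikely events that are independent across positions.

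The counts in (G2) are sums over $w$ check positions. For fixed $x$, their means obey the stated relations up to $O(1/N)$. Changing one clock or transposing two edges changes them by a bounded amount. Azuma's inequality on a finite grid, with monotonicity in $x$, gives exponential concentration uniformly in $x$, independently across check positions.

Among $k$ bad positions, either $k/2$ violate (G1), or at least $k/(2w)$ adjacent check positions are atypical. A union bound proves (1).

(2) By (4), $X_z\big[(X_z/\epsilon)^{1/(l-1)}-\Phi_z(X)\big]\le2\kappa$. For small $\kappa$ this gives $X_z\le T(X)_z+\gamma$ whenever $X_z>\gamma$, and the other case is trivial. The remaining claims follow from (G1) and (G2).

(3) Initially $X\ge v$, since $v\le\epsilon-\gamma$ on $J$. Consider the first step after which $X_z<v_z$ for some $z\in J$. By (G1), this step changes $X_z$ by $o(1)$ as $\kappa\to0$ and $N\to\infty$. So (4), (G1) and (G2) give $\psi(v_z)\ge v_z\Phi_z(v)-o(1)$. But the hypothesis gives $v_z\Phi_z(v)-\psi(v_z)\ge\gamma^2/(l-1)$, a contradiction. ∎

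The same proof applies if the erasure probability takes finitely many positive values depending on the position, with $T$ and $\psi$ changed accordingly.

**Proposition 2.** *Let $\epsilon_{BP}<\epsilon<\epsilon_G$, $\delta>0$ and $b\in\mathbb N$. There are $\gamma$ and $b'$ with the following property. If all positions within distance $b'$ of $z$ are good, then the final $X$ is within $\delta$ of $0$ throughout $[z-b,z+b]$, or within $\delta$ of $x_s$ throughout that interval.*

*Proof.* Otherwise, center counterexamples with $\gamma\to0$ and $b'\to\infty$, and take a pointwise limit. It is maximal by parts 2 and 3 of Proposition 1 and the argument after Definition 1. It is neither $0$ nor $x_s$, contrary to Lemma 2. ∎

### B. The Cost of a Decoding Outcome

Consider a segment $I$, the check positions adjacent to it, and all bundles entering them. Label each edge by $(j,\tau,\sigma)$, where:

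- $j$ is the offset of its bundle;
- $\tau$ is the round in which its VN is resolved, equal to $0$ if the VN is known initially and $\infty$ if it is never resolved;
- $\sigma$ is one plus the largest $\tau$ on the other edges of its CN.

The last item is the *CN rule*. The *VN rule* says that the edges of a VN in $I$ share one value $\tau$, which is $0$ or the minimum of their $\sigma$'s.

A *type* $\mu$ of depth $t$ uses labels with $\tau\in\{0,\dots,t,\infty\}$. It consists of a law $\mu_z$ on $l$-tuples obeying the VN rule for each $z\in I$, a law $\mu'_c$ on $r$-tuples obeying the CN rule for each $c$, and a label law $\pi_e$ for each bundle $e$.

Each $\pi_e$ has the offset of its bundle, and has the prescribed $\tau$ if the bundle comes from outside $I$. The socket-averaged marginals $\bar\mu_z$ and $\bar\mu'_c$ must equal the mean of $\pi_e$ over the $w$ incident bundles. With $p_z(\mu)=\mu_z(\tau=\infty)$ and $q_z=\mu_z(\tau>0)$, define
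$$\begin{aligned}\Gamma(\mu)={}&\sum_z\Big[D\big(\mu_z\|\bar\mu_z^{\otimes l}\big)-q_z\ln\epsilon-(1-q_z)\ln(1-\epsilon)\Big]\\&+\frac lr\sum_cD\big(\mu'_c\|(\bar\mu'_c)^{\otimes r}\big)-\frac lw\sum_eH(\pi_e).\end{aligned}$$

**Proposition 3.** *Let $\mathcal O\subseteq[0,1]^I$ be relatively open, or of the form $\{p:p_z=0\text{ for }z\in J\}$. Then*
$$\lim_{N\to\infty}-\tfrac1N\ln\Pr(p\in\mathcal O)=\Gamma_I(\mathcal O):=\inf\{\Gamma(\mu):p(\mu)\in\mathcal O\},$$
*where the infimum is over types of all finite depths.*

*Proof.* See the Appendix. ∎

### C. Pseudo-Termination and Anti-Termination Exponents

**Definition 2.** Let $[-K,K]$ be open at both ends. Let $[-K,b]$ be terminated on the left and open on the right. Define
$$E_p=\inf_K\Gamma_{[-K,K]}(p_1=\dots=p_w=0),$$
$$E_a=\sup_b\,\inf_K\Gamma_{[-K,b]}(p_z>\beta\text{ for }0\le z\le b).$$

Thus $E_p$ is the cost of creating a termination without outside help, and $E_a$ is the cost of stopping a wave. By monotonicity of the decoder, both inner quantities are nonincreasing in $K$, and the second is nondecreasing in $b$.

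**Proposition 4.** *On $(\epsilon_{BP},\epsilon_G)$ the following hold.*

1. *$E_p$ is positive, strictly increasing, and at most $-w\ln(1-\epsilon)$. It tends to $0$ as $\epsilon\downarrow\epsilon_{BP}$.*
2. *$E_a$ is positive, finite and nonincreasing. It is $O((\epsilon_G-\epsilon)^2)$ as $\epsilon\uparrow\epsilon_G$.*

*Proof.* (1) The upper bound is the cost of receiving $w$ SBs without erasures.

*Positivity.* Let $\mathcal A$ be the event defining $E_p$, and condition on the check bijections $\mathcal C$. Fix a constant $v\in(x_u,x_s)$ and $\delta>0$ with $v+\delta<\epsilon$ and $\psi(v+\delta)<vg(v)$. For every $\mathcal C$, the quantity $Q_z(v)$ has mean $vg(v)$ and concentrates over the clocks. The estimate for (G1) also holds given $\mathcal C$.

Suppose these estimates hold at all positions. When a level first falls below $v+\delta$, all levels are still at least $v$. Then (4) gives $\psi(v+\delta)\ge vg(v)-2\kappa$, which is false for small $\kappa$. So no level falls below $v$. Hence, for some $c>0$ independent of $K$ and $\mathcal C$,
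$$\Pr(\mathcal A\mid\mathcal C)\le(2K+1)e^{-cN}.\tag{5}$$

*Strict increase.* Let $\nu$ be the product law of the VN bijections and erasure indicators. With $\mathcal C$ fixed, let $\mu=\nu(\cdot\mid\mathcal A)$. Let $B$ contain each VN, with its sockets and its indicator, independently with probability $\zeta<1$.

Every factor of $\nu$ satisfies (2) with $\alpha=(1-\zeta)^2$. The product does too: by the chain rule and convexity, $D(\mu_B\|\nu_B)$ is at most the sum of the factorwise divergences conditioned on all of the earlier factors, and (2) applies to each term.

Let $\mathcal A_B\supseteq\mathcal A$ be the event that $\mathcal A$ holds after the VNs outside $B$ are revealed. It depends only on the coordinates in $B$, so $D(\mu_B\|\nu_B)\ge-\ln\nu(\mathcal A_B)$. Also, $\mathbb E_B\,\nu(\mathcal A_B)=\Pr_{\zeta\epsilon}(\mathcal A\mid\mathcal C)$. Jensen's inequality gives
$$\Pr\nolimits_{\zeta\epsilon}(\mathcal A\mid\mathcal C)\ge\Pr\nolimits_\epsilon(\mathcal A\mid\mathcal C)^{1-\alpha}.$$
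Using (5) and averaging over $\mathcal C$, we obtain $E_p(\zeta\epsilon)\le E_p(\epsilon)-c\alpha$.

*Limit at $\epsilon_{BP}$.* Let $\epsilon=\epsilon_{BP}+\delta$. At erasure probability $\epsilon_{BP}-\delta$ we have $f(x)\le(1-\delta)x$. So $O(\delta^{-1}\ln\delta^{-1})$ rounds, on a window of that order of length, leave $p_1,\dots,p_w\le2\delta$ w.h.p. The change of measure costs $O(\delta\ln\delta^{-1})$ in the exponent. By (1), so does revealing the remaining VNs.

(2) Monotonicity follows from that of the decoder.

*Positivity.* Take $\theta$ small with $\psi(\theta)+\theta<\beta$, take $b$ from Lemma 1, and set $\gamma=\theta/4$. If every position of $[-K,b]$ is good, repeated use of Lemma 1 gives $p_0<\beta$. So the defining event has probability at most $(K+b+1)e^{-cN}$, with $c$ independent of $K$.

*Finiteness.* With probability at least $2^{-wlN}$, no CN has edges from both sides of the terminated end. The segment then decodes as an open one. The proof of (5), with $v$ near $x_s$, shows that conditionally all $p_z>\beta$ w.h.p.

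*Limit at $\epsilon_G$.* Let $\epsilon=\epsilon_G-\delta$, and take $u$ from Lemma 3. Since $f'(0)=0$ and $f'(x_s)<1$, there are $\rho<1$ and $z_0$ such that, for $|z|>z_0$, the map $T(\cdot)_z$ at $\epsilon_G$ is $\rho$-Lipschitz in a fixed neighborhood of $u$.

Put $C=2/(1-\rho)$ and $v=(u-C\delta)^+$. Wherever $v_z>0$ and $|z|>z_0$, at erasure probability $\epsilon$,
$$T(v)_z\ge u_z-\rho C\delta-\delta=v_z+\delta .$$
At the positions $|z|\le z_0$, raise the erasure probability to $\epsilon_G+C'\delta$. Since $\Phi_z(u)>0$ wherever $u_z>0$, a large constant $C'$ gives $T(v)_z\ge v_z+\delta$ at those of them with $v_z>0$.

The positive entries of $v$ are bounded away from zero. So Proposition 1(3) gives $X\ge v$ w.h.p. in any fixed segment that is terminated to the left of the support of $v$ and open on the right. For $z_0$ large and $\delta$ small, this implies $p_z>\beta$ for all $z>z_0$. The change of measure involves $2z_0+1$ SBs and costs $O(\delta^2)$, independently of $b$. ∎

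## V. Long Chains: Threshold Analysis

The exponents concern windows of fixed length. We now show that they govern windows of exponential length, although BP passes information in both directions for an unlimited time.

### A. Sites and Blocks

Fix $\epsilon\in(\epsilon_{BP},\epsilon_G)$ and a small $\eta>0$. Choose $b$ so that the infimum over $K$ in the definition of $E_a$ is at least $E_a-\eta/4$.

Next choose a small $\theta\in(0,\beta)$. Below, $h$ stands for quantities that depend only on $\theta,l,r,w,\epsilon$ and tend to zero with $\theta$. We take $\theta$ so small that each is below $\eta/4$. Integers $t$ and $K\ge(t+2)w$ are then supplied by Lemma 4.

*Block* $i$ is the interval $((i-1)K,iK]$. The *site* at $s$ is $(s-w,s+w]$. Let $R_t$ be the set of VNs known after $t$ rounds on the infinite chain, and let $\rho_0=x_s^3/(2w^2)$. An erased VN of position $z$ is *spare* if all its edges go to check position $z$.

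**Definition 3.** Let $R$ be a set of known VNs.

- A site is *thin* if at most $\theta N$ of its VNs are outside $R$, and each of its positions has a spare VN.
- A site is *quiet* if at most $\theta N$ of its VNs are in $R\setminus R_t$, and each of its positions has at least $\rho_0Nl$ rich edges.
- A block is *lost* if it contains no quiet site.

Being thin and being lost are preserved as $R$ grows.

**Lemma 4.** *Let $a_0=E_p+E_a+1$. There are $t$ and $K$ such that the following holds with probability at least $1-e^{-a_0N}$, for any segment containing blocks $i-1,i,i+1$. In the final state, block $i$ contains a thin site, or it contains both a quiet site and $b+1$ consecutive positions with $p_z>\beta$.*

*Proof.* Choose $t$ so that the $t$-round DE value is within $\theta/(8w)$ of $p_s$. Also call a position bad if it has no spare VN, or if its $t$-round unknown fraction deviates from DE by more than $\theta/(8w)$. These events are exponentially unlikely and have a bounded range of dependence. So Proposition 1(1) remains true with a smaller $c$.

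Apply Propositions 1 and 2 with sufficient accuracy. An interval of $2b'+1$ good positions in block $i$ then yields one of the two alternatives. For quietness we use that the final known set contains $R_t$ on block $i$.

Take $K$ large enough for a block to hold $n>2a_0/c$ disjoint such intervals. The probability that each has a bad position is at most $(2b'+1)^ne^{-cnN}$. ∎

### B. How Often Waves Stop and Start

For $s$ in block $i$, let $I_s$ be the segment from $s+1$ to the end of block $i+3$, terminated on the left and open on the right.

**Lemma 5.** *Outside an event of probability at most $e^{-N(E_a-\eta)}$, the following holds for every segment containing the positions of $I_s$. If in its final state the SBs $s-w+1,\dots,s$ are fully known, or the site at $s$ is thin, then block $i+2$ contains a thin site.*

*Proof.* Let $\mathcal U$ be the event that decoding $I_s$ leaves no thin site in block $i+2$. By Lemma 4 and the choice of $b$,
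$$\Pr(\mathcal U)\le e^{-a_0N}+Ke^{-N(E_a-\eta/4-o(1))}.$$
By monotonicity, this settles the case of fully known SBs.

Suppose instead that the site at $s$ is thin and block $i+2$ has no thin site. Let $S$ consist of the unknown VNs in $I_s$, together with one spare VN from each of the positions $s+1,\dots,s+w-1$. Then $S$ is a set of erased VNs with three properties:

- At check positions $c\ge s+w$, every edge of $S$ shares its CN with another edge, from $S$ or from beyond the right end of $I_s$.
- Each check position $c\in(s,s+w)$ receives $k_c$ edges from $S$, where $2\le k_c\le2l\theta N$.
- If exactly $S$ is unknown in $I_s$, then block $i+2$ has no thin site.

Let $\mathcal V$ be the event that such a set exists. It does not depend on the bijections at the check positions in $(s,s+w)$. Condition on everything else, and choose $S$.

For each such $c$, fix $k_c$ sockets so that no CN has exactly one of them. With probability $\prod_c\binom{Nl}{k_c}^{-1}\ge e^{-hN}$, the edges of $S$ occupy exactly these sockets. Then $S$ is a stopping set of $I_s$, so $\mathcal U$ occurs. Hence $\Pr(\mathcal V)\le e^{hN}\Pr(\mathcal U)$, and $\mathcal U\cup\mathcal V$ is the required event. ∎

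From now on we view decoding as a *run* that starts from $R=\emptyset$ and adds one VN at a time. Received VNs, and those of the $w$ SBs beyond a terminated end, are also added one at a time. Initially no block is lost, and each addition changes the status of at most one even-indexed block.

**Lemma 6.** *There are events $F_i$, depending only on blocks $i-4,\dots,i+4$, with $\Pr(F_i)\le e^{-N(E_p-\eta)}$ and the following property. Suppose that in a run of any segment, block $i$ is lost while blocks $i\pm2$ are not, and that blocks $i-2,\dots,i+2$ contain no terminated VN. Then $F_i$ occurs.*

*Proof.* Let $F_i$ be the event that the open segment of blocks $i-3,\dots,i+3$ loses block $i$ after we reveal at most $\theta N$ VNs in one site of each of the blocks $i\pm2$.

In the given run, choose quiet sites in blocks $i\pm2$ and reveal $R\setminus R_t$ on them. The open segment resolves $R_t$ on both sites, so it knows all of $R$ there. No CN has edges on both sides of a site. Induction along the run then shows that the open segment resolves all of $R$ between the two sites. So $F_i$ occurs.

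The revealed VNs do not affect $R_t$ on block $i$. By (1), $\Pr(F_i)$ is at most $K^2e^{hN}$ times the probability that the open segment loses block $i$ unaided. By Lemma 4, up to probability $e^{-a_0N}$, this requires a thin site. A thin site becomes fully known once $\theta N$ VNs are revealed. By (1) and Definition 2, a thin site therefore occurs in block $i$ with probability at most $Ke^{-N(E_p-h-o(1))}$. ∎

### C. Persistence of a Stall

A stall in a finite window might be undone by a small amount of help from far away. The next lemma shows that this does not change its exponent.

In this subsection assume $E_a+8\eta<E_p$, and let $m$ be an even integer with $(\ln m)/N\to E_a+5\eta$.

**Lemma 7.** *There is an even $k$, independent of $N$, with the following property. With probability at least $e^{-N(E_a+2\eta)}$, the segment of blocks $1,\dots,m$, terminated on the left and open on the right, does not lose block $k$.*

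*Proof.* We decode in three stages.

*Stage 1.* Decode blocks $1,\dots,k+3$ with an open right end. By Definition 2, for large even $k$, we have $p_z>\beta$ throughout the last four blocks with probability at least $e^{-N(E_a+\eta/2)}$. Block $k$ then has no thin site. By Lemma 4, the event $\mathcal A$ that block $k$ is not lost has probability at least $e^{-N(E_a+\eta)}$.

The event $\mathcal A$ is independent of $F_i$ for $i>k+8$. Hence
$$\Pr\Big(\mathcal A\cap\bigcup_{i=k+2}^{m+2}F_i\Big)\le\big(7+(m+2)\Pr(\mathcal A)\big)e^{-N(E_p-\eta)}=o(\Pr(\mathcal A)).$$

*Stage 2.* Add the received VNs of the remaining blocks. Let $s$ decrease from the end of block $k+3$ to the start of block $k+2$. For each $s$, decode at positions greater than $s$ until they have no light edge. Stop as soon as the site at $s$ lies in block $k+2$ and is quiet.

This stop occurs if $\mathcal A$ holds and none of the above $F_i$ does. Indeed, suppose the stage is run to its end. Block $k$ is not affected, and the first even block beyond $k$ to be lost would contradict Lemma 6. So block $k+2$ ends with a quiet site, and that site was already quiet when $s$ reached it.

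At the stop, all light edges of the segment lie in $(s-w,s]$. Each was created in Stage 2 by resolving a VN in $(s,s+w)$. These VNs are outside $R_t$, because Stage 1 resolved $R_t$ on block $k+2$. So there are at most $l\theta N$ light edges.

*Stage 3.* Condition on the check bijections and on the edges of all known VNs. These determine $R_t$ on blocks $k,\dots,k+2$, and hence determine $\mathcal A$ and the stop. The live edges at each position are still grouped uniformly into VNs.

Remove the light edges one by one, exposing at most $l^2\theta N$ partner edges. Removing a rich edge destroys at most three rich edges. So for small $\theta$, as long as all earlier partners were rich, the next one is rich with probability at least $\rho_0/2$.

With probability at least $(\rho_0/2)^{l^2\theta N}=e^{-hN}$, all partners are rich. No new light edge is then created, and the decoder halts without affecting block $k$. ∎

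**Lemma 8.** *W.h.p., the segment of blocks $1,\dots,2m-1$, terminated at both ends, does not lose block $m$.*

*Proof.* For even $n\in[4,m/2]$, let $Y_n$ be the event that blocks $1,\dots,n+3$, terminated on the left and open on the right, lose block $n$. Let $Z_n$ be the event of Lemma 7, shifted by $n+4$ blocks. These two events are independent. Together they imply that the segment of Lemma 7 loses block $n$ but not block $n+k+4$.

In that segment, consider the maximal strings of consecutive lost even blocks with positive index. Apply Lemma 6 to the first block of a string to be lost. It shows that every string contains block $2$ or a block $i$ for which $F_i$ occurs. Each string accounts for at most $k+4$ values of $n$. Taking expectations,
$$\sum_n\Pr(Y_n)\Pr(Z_n)\le(k+4)\big(1+(m+2)e^{-N(E_p-\eta)}\big)\le2(k+4).$$
There are at least $m/5$ terms. By Lemma 7, some $n$ satisfies $\Pr(Y_n)\le e^{-2\eta N}$. Fix this $n$.

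Now run the segment that is terminated at both ends. W.h.p., no $F_i$ with $1\le i\le2m$ occurs. Then at all times, every lost even block of the segment is joined to block $2$ or block $2m-2$ by lost even blocks.

If block $m$ is lost, then block $n$ or block $2m-n$ was lost earlier. Suppose block $n$ was the first of these two. At that moment block $n+2$ has a quiet site. As in Lemma 6, revealing at most $\theta N$ VNs of that site makes $Y_n$ hold. By (1), this has probability at most $Ke^{hN}e^{-2\eta N}=o(1)$. The other case is its mirror image. ∎

### D. The Thresholds

**Theorem 1.** *Let $3\le l<r$, $w\ge2$ and $\epsilon_{BP}<\epsilon<\epsilon_G$. Decode the segment $[-d,d]$, where $d\to\infty$ and $(\ln d)/N\to\lambda\in[0,\infty]$ as $N\to\infty$. The following limits hold in probability.*

1. *If both ends are open, then*
$$p_0\to0\ \text{ if }E_p<\min(\lambda,E_a),\qquad p_0\to p_s\ \text{ if }E_p>\min(\lambda,E_a).$$
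2. *If at least one end is terminated, then*
$$p_0\to0\ \text{ if }\min(\lambda,E_p)<E_a,\qquad p_0\to p_s\ \text{ if }\min(\lambda,E_p)>E_a.$$

*Proof.* By Propositions 1 and 2, on any fixed interval around $0$, the vector $p$ is w.h.p. arbitrarily close to $0$ or arbitrarily close to $p_s$. A thin site excludes the second possibility, and a quiet site excludes the first. It therefore suffices to find, w.h.p., the appropriate kind of site within a bounded distance of $0$. We treat four cases, each with $\eta$ small enough.

*(a) One end is terminated and $\lambda<E_a$.* By symmetry, let it be the left end. W.h.p., none of the exceptional events of Lemma 5 occurs for $-d-1\le s\le0$. Starting at the termination, that lemma produces a thin site in every second block, up to the target.

*(b) $E_p<\min(\lambda,E_a)$.* Let $L=\lceil e^{N(E_p+2\eta)}\rceil$, so that $L\le d$. The interval $[-L,0]$ contains $\Omega(L)$ independent copies of a fixed open window. Each fully decodes $w$ consecutive SBs with probability at least $e^{-N(E_p+\eta)}$, so w.h.p. one of them does. Since $Le^{-N(E_a-\eta)}\to0$, Lemma 5 carries thin sites from there to the target.

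*(c) Both ends are open and $\lambda<E_p$.* W.h.p., no $F_i$ occurs for a block in or adjacent to the segment. By Lemma 6, no even block can be the first to be lost. So block $0$ has a quiet site.

*(d) $E_a<\min(\lambda,E_p)$.* Shift the segment of Lemma 8 so that its middle block contains $0$. It lies inside $[-d,d]$ and resolves at least as much there. So the middle block keeps a quiet site w.h.p.

Cases (b), (c) and (d) cover part 1. Cases (a), (b) and (d) cover part 2. ∎

**Theorem 2.** *For all $3\le l<r$ and $w\ge2$, there is a unique $\epsilon_\infty\in(\epsilon_{BP},\epsilon_G)$ such that $E_p<E_a$ on $(\epsilon_{BP},\epsilon_\infty)$ and $E_p>E_a$ on $(\epsilon_\infty,\epsilon_G)$. It has the following properties.*

1. *Consider the infinite chain, or the segment $[-d,d]$ with any end conditions and $\lambda\ge\lambda_0:=-w\ln(1-\epsilon_G)$. As $N\to\infty$, in probability,*
$$p_0\to0\ \text{ for }\epsilon<\epsilon_\infty,\qquad p_0\to p_s\ \text{ for }\epsilon_\infty<\epsilon<\epsilon_G .$$
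2. *For $\epsilon_{BP}<\epsilon<\epsilon_\infty$ and open ends, $p_0\to0$ if $\lambda>E_p(\epsilon)$, and $p_0\to p_s$ if $\lambda<E_p(\epsilon)$.*

*Proof.* By Proposition 4, the difference $E_p-E_a$ is strictly increasing, negative near $\epsilon_{BP}$, and positive near $\epsilon_G$. This defines $\epsilon_\infty$.

Since $E_p<\lambda_0$, the claims for segments follow from Theorem 1, and from monotonicity when $\epsilon\le\epsilon_{BP}$. The infinite chain lies between the open and terminated segments, which have the same limit. ∎

**Remark.** On the infinite chain, $(p_z)$ is a stationary function of independent variables attached to the positions. By the ergodic theorem, almost every code and noise realization has long-run bit-erasure rate $\mathbb E\,p_0$. So Theorem 2 describes individual infinite codes as well as the ensemble average. By monotonicity, the erasure rate also stays bounded away from zero for $\epsilon\ge\epsilon_G$.

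Table I collects the conditions under which the target is decoded. Since both exponents are positive, the case $\lambda=0$ returns the DE thresholds.

**Table I. Conditions for $p_0\to0$.**

| Window | $\lambda=0$ | General $\lambda$, with $\epsilon_{BP}<\epsilon<\epsilon_G$ | $\lambda\ge\lambda_0$ |
|---|---|---|---|
| Open | $\epsilon<\epsilon_{BP}$ | $E_p<\min(\lambda,E_a)$ | $\epsilon<\epsilon_\infty$ |
| Terminated | $\epsilon<\epsilon_G$ | $\min(\lambda,E_p)<E_a$ | $\epsilon<\epsilon_\infty$ |

## VI. Summary

For the $(l,r,w)$-regular ensemble on the BEC, two exponents defined on windows of fixed length determine BP performance on windows of any exponential growth rate. As the window grows, the threshold without termination rises from $\epsilon_{BP}$ and the threshold with termination falls from $\epsilon_G$, until they meet at $\epsilon_\infty$.

Between $\epsilon_{BP}$ and $\epsilon_\infty$, a target needs $e^{N(E_p+o(1))}$ helpers and no termination. Between $\epsilon_\infty$ and $\epsilon_G$, it needs a termination within $e^{N(E_a+o(1))}$ SBs, and no number of helpers can replace one.

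The variational formulas involve limits over the window length and the type depth, and we have not evaluated $\epsilon_\infty$ numerically. The cases of equality in Theorem 1 remain open, as do extensions to other channels and to the protograph codes of [5].

## Appendix: Proof of Proposition 3

*Bounded depth.* Given the graph and the erasures, exactly one labeling obeys both rules and has $\tau=0$ precisely on the initially known VNs. This follows by induction on the value of $\tau$. So the probability of an empirical type equals the expected number of labelings of that type.

Fix the depth $t$ and a type $\mu$ with integer counts. Up to factors polynomial in $N$:

- there are $\exp\big(\frac{Nl}{w}\sum_eH(\pi_e)\big)$ labelings of the edges;
- the bijection at position $z$ produces $\mu_z$ with probability $e^{-ND(\mu_z\|\bar\mu_z^{\otimes l})}$;
- the bijection at check position $c$ produces $\mu'_c$ with probability $e^{-(Nl/r)D(\mu'_c\|(\bar\mu'_c)^{\otimes r})}$;
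- the erasures at $z$ match the labels with probability $\epsilon^{q_zN}(1-\epsilon)^{(1-q_z)N}$.

Hence $\mu$ has probability $e^{-N\Gamma(\mu)+O(\ln N)}$.

*Lower bound.* The types of depth $t$ form a rational polytope on which $\Gamma$ is continuous. Rational points are dense in it and in each face $\{p_z=0,\ z\in J\}$. Mix a rational type with weight $O(1/N)$ of the type of one erasure-free instance of size $wr$. This gives integer counts for every large multiple $N$ of $wr$, and it preserves these faces. So $\Pr(p\in\mathcal O)\ge e^{-N(\Gamma(\mu)+o(1))}$ for every type $\mu$ with $p(\mu)\in\mathcal O$.

*Upper bound.* We claim that for all $a,\gamma>0$ there is $t$ with the following property. Except with probability $e^{-aN}$, one can reveal at most $3\gamma N$ VNs so that the final state is unchanged and is reached within $t$ rounds.

Given the claim, (1) and the polynomial number of types of depth $t$ yield
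$$\Pr(p\in\mathcal O)\le e^{-aN}+e^{-N(\Gamma_I(\mathcal O)-O(\gamma\ln\gamma^{-1})-o(1))}.$$
Letting $a\to\infty$ and $\gamma\to0$ completes the proof.

To prove the claim, use the clock process and cut $[0,1]$ into $n$ equal cells. The vector of cells containing the levels changes in at most $n|I|$ steps. Call these steps *special*, and call the stretches between them *epochs*.

When a VN is resolved at a CN, its *parent edges* are the other edges of that CN. Each was either never live or was removed by lowering a level. Suppose two parent edges were removed in the VN's own epoch. Then their clocks lie in cells that were occupied simultaneously by the levels of their positions.

For a fixed sequence of cell vectors, two positions occupy at most $2n$ of the $n^2$ pairs of cells. So each CN has such a pair of clocks with probability at most $r^2/n$, independently of the other CNs. The number of sequences does not depend on $N$, and each CN resolves at most one VN. Thus more than $\gamma N$ VNs have two parent edges in their own epoch with probability
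$$O\big(2^{(|I|+w)N}(r^2/n)^{\gamma N}\big),$$
which is at most $e^{-aN}$ for large $n$.

Reveal these VNs and those resolved in special steps. Every other resolved VN has at most one parent in its own epoch, so the dependencies within epochs form a forest. Sort its vertices by depth modulo $\lceil|I|/\gamma\rceil$, and reveal the smallest class, which has at most $\gamma N$ members.

Each epoch now takes a bounded number of rounds, and the number of epochs is bounded. All revealed VNs would have been resolved anyway, so the final state is unchanged. ∎
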